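\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Hn}[2]{\|#1\|_{\HH^{-#2}}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\begin{frontmatter}

\title{A Sharp Sobolev Threshold for Alternating Anderson Acceleration of Elliptic Free Boundary Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Anderson acceleration (AA) chooses its weights by minimizing a norm of a combined residual, and experiments suggest that the Sobolev norm $\HH^{-s}$ can be a much better choice than $L^2$. We prove this for the problem $-\Delta w=\mathbf 1_{\{w+g>0\}}$, iterated on its right-hand side, and show that $s=1/2$ is the critical index. The results are local, near a solution with a smooth nondegenerate free boundary. They mainly concern alternating AA, in which each AA step with memory $m$ follows a run of Picard steps. Suppose that the dimension $d$ is two or three and that the linearized Picard iteration is a contraction. In $L^2$, alternating AA is no faster than Picard iteration from an open set of initial fronts, whatever the memory. For $0<s<1/2$, its worst-case contraction factor per evaluation is bounded away from zero uniformly in $m$. For $1/2<s<3/2$, this factor is $\mathcal O(m^{-1/(d-1)})$, with no safeguard and no assumption on the weights. For a single front in one dimension with Picard factor $\lambda\ne1$, contractive or not, a positive integer $s\le m$ gives order of convergence at least $s+1$ per cycle. For such a front with $1/2\le\lambda<1$, we also separate the norms for sliding-window AA with memory one.
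\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Anderson acceleration (AA)~\cite{anderson} is an extrapolation scheme for solving $x=G(x)$. Where Picard iteration sets $x_{k+1}=G(x_k)$, AA with memory $m$ sets
\begin{equation}\label{eq:AA}
x_{k+1}=\sum_{j=0}^m\alpha_jG(x_{k-m+j}),\qquad
\alpha\in\operatorname*{arg\,min}_{\sum\alpha_j=1}\Big\|\sum_{j=0}^m\alpha_jf_{k-m+j}\Big\|,
\end{equation}
with $f_i=G(x_i)-x_i$. When the iterates are functions, the norm in~\eqref{eq:AA} has to be chosen. Yang, Townsend, and Appel\"o~\cite{yta} proposed the negative Sobolev norms $\HH^{-s}$ and observed large gains over $L^2$ for second-order elliptic problems. This leaves the question of whether $s$ provably changes the speed of convergence, and which $s$ to take.

The convergence theory of AA is well developed for affine operators~\cite{walkerni,glz,lz}. For nonlinear operators and general $m$, the standard estimates assume bounded weights or a well-conditioned history~\cite{tothkelley,eprx,pollockrebholz,fls}, or they regularize the least-squares problem~\cite{scieur}. Without such measures, AA with $m\ge2$ can diverge on smooth contractions~\cite{qld}. Nonsmooth Lipschitz operators are treated in~\cite{bck}. Less is known about the role of the norm. The weighted estimate in~\cite{yta} concerns one AA step after a run of Picard steps, for $G(x)=Ax+b$ and a norm $\|P\cdot\|_2$ with $PA=AP$. In that setting the substitution $x\mapsto Px$ turns weighted AA into unweighted AA with the same matrix $A$, so the two have the same worst-case asymptotic rate. For the Navier--Stokes equations, Hawkins and Rebholz~\cite{hawkins} obtain essentially equivalent estimates in $H^1_0$ and in $L^2$. The analysis of nonlinear GMRES in~\cite{hrx} uses a dual norm, whose advantage over $\ell^2$ is shown numerically. We know of no earlier proof that the Sobolev index changes the order of convergence of AA.

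We give such a proof for an elliptic equation with a discontinuous nonlinearity. Its Picard iterates are indicator functions of sets with a moving boundary. As in the analysis of~\cite{yta}, we let each AA step follow a run of Picard steps, and we repeat this cycle~\cite{pratapa,fls}. Consider a nondegenerate solution in dimension $d\in\{2,3\}$ at which Picard iteration has convergence factor $\lambda<1$. Let $\rho(m,s)$ be the worst-case local contraction factor of a cycle, counted per evaluation of $G$. We show that, for all $m\ge1$,
\begin{equation}\label{eq:summary}
\begin{aligned}
\rho(m,s)&>\lambda, && s=0,\\
\rho(m,s)&\ge\big(c\lambda^{(1+2s)m}\big)^{1/(m+2)}, && 0<s<1/2,\\
\rho(m,s)&\le Cm^{-1/(d-1)}, && 1/2<s<3/2
\end{aligned}
\end{equation}
(see Theorems~\ref{thm:L2}, \ref{thm:sub}, and~\ref{thm:super}, and Corollary~\ref{cor:rate}). Thus memory gives no gain in $L^2$, a bounded gain below $s=1/2$, and an unbounded gain in $\HH^{-1}$. For a single front in one dimension, we bound the order of convergence from below by an explicit function of $s$, also for noncontractive operators (see Theorem~\ref{thm:order}). In the same setting we treat the sliding window with $m=1$ (see Theorem~\ref{thm:window}).

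The threshold has a simple origin. Successive residuals are thin layers along the free boundary. In $L^2$, disjoint layers are orthogonal, so AA can only average. For $s>1/2$, a thin layer is close in $\HH^{-s}$ to a surface measure, a fact familiar from shape calculus~\cite{henrot}, and AA acts as a Krylov method for a compact operator on the free boundary. The main difficulty is to control the weights. We show that a combination of layers with large weights cannot be small in $\HH^{-s}$, because each iterate protrudes beyond all later ones (see Lemma~\ref{lem:weights}). For $s<3/2$, this built-in penalty outweighs the nonlinear error, and so no safeguard is needed.

Section~\ref{sec:aa} describes the operator and the algorithm and collects estimates for thin layers. Section~\ref{sec:analysis} proves~\eqref{eq:summary}. Section~\ref{sec:oneD} deals with a single front, and Section~\ref{sec:conclusion} states what remains open.

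\section{Anderson acceleration for a free boundary problem}\label{sec:aa}

Let $\Omega\subset\R^d$, $d\in\{1,2,3\}$, be a bounded, connected, smooth domain, and let $g\in C^\infty(\overline\Omega)$. Let $K$ be the inverse of $-\Delta$ with zero Dirichlet conditions, and let $\KK(\xi,\xi')$ be its kernel. We study
\begin{equation}\label{eq:G}
G(x)=\mathbf 1_{\{Kx+g>0\}},\qquad x\in L^\infty(\Omega).
\end{equation}
If $x=G(x)$, then $w=Kx$ solves $-\Delta w=\mathbf 1_{\{w+g>0\}}$. This is the model elliptic equation with a discontinuous nonlinearity~\cite{chang}; in two dimensions it describes steady vortex patches. Since $\KK>0$, the operator $G$ preserves order.

We extend functions by zero and set
\[
\Hn{f}{s}^2=\int_{\R^d}(1+|\omega|^2)^{-s}|\hat f(\omega)|^2\,d\omega,
\]
with the unitary Fourier transform. The case $s=0$ is the $L^2$ norm. One cycle of alternating AA is given in Algorithm~\ref{alg:cycle}. It costs $m+2$ evaluations of $G$.

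\begin{algorithm}[ht!]
\caption{One cycle of alternating AA in the $\HH^{-s}$ norm\label{alg:cycle}}
\begin{algorithmic}
\STATE {\bf Input:} A function $x_0$, a memory parameter $m\ge1$, and an index $s\ge0$.
\STATE For $0\le j\le m$, set $x_{j+1}=G(x_j)$ and $f_j=x_{j+1}-x_j$.
\STATE Take any $\alpha\in\R^{m+1}$ with $\sum_j\alpha_j=1$ for which $\bar f=\sum_j\alpha_jf_j$ has least $\HH^{-s}$ norm.
\STATE Set $\hat x=\sum_j\alpha_jx_{j+1}$, and return $x^+=G(\hat x)$ as the input of the next cycle.
\end{algorithmic}
\end{algorithm}

\subsection{Fronts near a nondegenerate solution}

Fix a solution $x^*=G(x^*)$ and let $u^*=Kx^*+g$. By elliptic regularity, $u^*\in C^{1,\theta}(\overline\Omega)$ for every $\theta<1$. Throughout the paper we assume that $x^*$ is \emph{nondegenerate}: the zero set $\Gamma$ of $u^*$ in $\overline\Omega$ is a nonempty smooth closed hypersurface contained in $\Omega$, and $a=|\nabla u^*|>0$ on $\Gamma$. For $d=1$, $\Gamma$ is a finite set with counting measure. Constants $c,C>0$ may depend on the problem and on fixed exponents such as $s$. In Sections~\ref{sec:aa} and~\ref{sec:analysis} they do not depend on $m$.

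We use normal coordinates $(y,z)\mapsto y-z\nabla u^*(y)/a(y)$ on a neighborhood of a tube $\NN=\{y\in\Gamma,\ |z|\le z_0\}\subset\Omega$. We take $z_0$ so small that $\partial_zu^*\le-c$ in $\NN$. The volume element is $J\,dy\,dz$, where $J$ is smooth and $J(y,0)=1$. For $v\in C(\Gamma)$ with $\|v\|_\infty\le z_0/2$, define the layer
\[
\chi_v=\mathbf 1_{\{0<z<v(y)\}}-\mathbf 1_{\{v(y)<z<0\}}.
\]
Then $x^*+\chi_v$ is the indicator function of the set obtained by moving the free boundary to $z=v(y)$. We write $\|v\|_p$ for the norm of $L^p(\Gamma,a\,dy)$, and $v\delta_\Gamma$ for the measure $v\,dy$ on $\Gamma$. The error $\|\chi_v\|_{L^1(\Omega)}=\|\chi_v\|_{L^2(\Omega)}^2$ is comparable to $\|v\|_1$.

\begin{lemma}\label{lem:front}
There are $\eta_0,L>0$ with the following property. If $w=K(x-x^*)$ satisfies $\|w\|_{C^1(\overline\Omega)}\le\eta_0$, then $G(x)=x^*+\chi_v$, where $v$ is $L$-Lipschitz and $\|v\|_\infty\le z_0/2$. Moreover, for $0<\theta<1$,
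\begin{equation}\label{eq:front}
|v(y)|\le C|w(y,v(y))|,\qquad |a(y)v(y)-w(y,v(y))|\le C|v(y)|^{1+\theta}.
\end{equation}
\end{lemma}

\begin{proof}
For small $\eta_0$, the functions $u^*+w$ and $u^*$ have the same sign outside $\{|z|<z_0/2\}$, and $\partial_z(u^*+w)\le-c$ in $\NN$. Each normal segment therefore contains exactly one zero $z=v(y)$. The implicit function theorem bounds $\nabla v$. Both inequalities follow from $w(y,v)=-u^*(y,v)$, since $|u^*(y,z)|\ge c|z|$ and $u^*(y,z)=-a(y)z+\mathcal O(|z|^{1+\theta})$.
\end{proof}

We call an $L$-Lipschitz function $v$ with $\|v\|_\infty\le z_0/2$ a \emph{front}. A front satisfies $|v|\ge\|v\|_\infty/2$ on a ball of radius $c\|v\|_\infty$. Since $\Gamma$ has dimension at most two, it follows that
\begin{equation}\label{eq:interp}
\|v\|_\infty\le C\|v\|_2^{1/2}.
\end{equation}
For the input $x_0=x^*+\chi_{v_0}$ of Algorithm~\ref{alg:cycle}, write $x_j=x^*+\chi_{v_j}$ and $x^+=x^*+\chi_{v^+}$. The factor in~\eqref{eq:summary} is
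\[
\rho(m,s)=\limsup_{\|v_0\|_2\to0}\left(\frac{\|v^+\|_2}{\|v_0\|_2}\right)^{1/(m+2)}.
\]
The limit is over nonzero fronts $v_0$ and all minimizers $\alpha$, and the ratio counts as infinite if $x^+$ is not given by a front. Note that the error is measured in the same way for every $s$.

\subsection{The linearized operator}

Define
\[
(Tv)(y)=\frac1{a(y)}\int_\Gamma\KK(y,y')v(y')\,dy',\qquad y\in\Gamma.
\]
This weakly singular operator is compact, self-adjoint, and positive semidefinite on $L^2(\Gamma,a\,dy)$. We denote its eigenvalues by $\lambda=\lambda_1\ge\lambda_2\ge\cdots$. Its kernel has a positive lower bound. By the Perron--Frobenius--Jentzsch theorem, $\lambda>0$ has a continuous, strictly positive eigenfunction $\varphi$. The operator
\begin{equation}\label{eq:markov}
Qh=\frac{T(\varphi h)}{\lambda\varphi}
\end{equation}
is then a Markov operator with invariant measure $\varphi^2a\,dy$.

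For $d\ge2$, the trace theorem gives $\int_\Gamma(Tv)v\,a\,dy\le C\|v\|^2_{H^{-1/2}(\Gamma)}$. The min--max principle and Weyl's law for the Laplacian on $\Gamma$ then imply that
\begin{equation}\label{eq:weyl}
\lambda_j\le Cj^{-1/(d-1)}.
\end{equation}

\subsection{Estimates for thin layers}

In the next lemma, H\"older norms of $\psi(y,\cdot)$ are taken on $[-z_0,z_0]$.

\begin{lemma}\label{lem:layer}
Let $v\in C(\Gamma)$ with $\|v\|_\infty\le z_0/2$. For $0<\theta<1$, $p>2$, and $1/2<\sigma<3/2$, we have
\begin{gather}
\|K\chi_v\|_{C^1}\le C\|v\|_\infty^\theta,\qquad \|K\chi_v\|_{L^\infty}+\|Tv\|_\infty\le C\|v\|_p,\label{eq:pot}\\
\Hn{v\delta_\Gamma}{\sigma}+\Hn{\chi_v}{\sigma}\le C\|v\|_2,\qquad
\Hn{\chi_v-v\delta_\Gamma}{\sigma}\le C\big\||v|^{\sigma+1/2}\big\|_2.\label{eq:layer}
\end{gather}
Moreover, every $f\in\HH^{-\sigma}$ supported in $\NN$ satisfies
\begin{equation}\label{eq:fiber}
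\int_\Gamma\|(Kf)(y,\cdot)\|_{C^{3/2-\sigma}}^2\,dy\le C\Hn{f}{\sigma}^2.
\end{equation}
In particular, $\|Tv\|_2\le C\Hn{v\delta_\Gamma}{\sigma}$.
\end{lemma}

\begin{proof}
For $d\le3$, the standard bounds on the Green's function imply that $\KK\le C|\xi-\xi'|^{-(d-1)/2}$ and $|\nabla\KK|\le C|\xi-\xi'|^{1-d}$. For $d\ge2$ and two points of $\NN$, the latter bound is at most $C|y-y'|^{2-d-\theta}|z-z'|^{\theta-1}$. For $d=1$, both kernels are bounded. Integrating, we obtain
\begin{equation}\label{eq:thin}
\sup_{\xi\in\Omega}\int_{|z'|\le\varepsilon}(\KK+|\nabla\KK|)(\xi,\xi')\,d\xi'\le C\varepsilon^\theta,\qquad\varepsilon\le z_0/2.
\end{equation}
This gives the first bound in~\eqref{eq:pot}. The second follows from H\"older's inequality, because $|y-\cdot|^{-(d-1)/2}$ is bounded in $L^{p'}(\Gamma)$ for $p'<2$.

Locally, $\HH^\sigma$ embeds in $L^2(\Gamma;\HH^\sigma(\R))$. The one-dimensional Sobolev embedding therefore gives
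\begin{equation}\label{eq:morrey}
\int_\Gamma\|\psi(y,\cdot)\|_{C^{\sigma-1/2}}^2\,dy\le C\|\psi\|_{\HH^\sigma}^2.
\end{equation}
Now~\eqref{eq:layer} follows by duality and the Cauchy--Schwarz inequality, using
\[
\langle\chi_v-v\delta_\Gamma,\psi\rangle=\int_\Gamma\int_0^{v(y)}\big[(J\psi)(y,z)-(J\psi)(y,0)\big]\,dz\,dy.
\]
Finally, near $\NN\times\NN$ the kernel $\KK$ is the Newtonian kernel plus a smooth function. Hence the $\HH^{2-\sigma}$ norm of $Kf$ near $\NN$ is at most $C\Hn{f}{\sigma}$. Applying~\eqref{eq:morrey} with index $2-\sigma$ proves~\eqref{eq:fiber}.
\end{proof}

By these two lemmas, $G(x^*+\chi_v)=x^*+\chi_{\Phi(v)}$ for a front $\Phi(v)$ whenever $\|v\|_\infty$ is small. The map $\Phi$ preserves order and $\Phi(0)=0$. The next lemma shows that $T$ is its linearization.

\begin{lemma}\label{lem:sup}
Let $x=x^*+\sum_j\alpha_j\chi_{v_j}$, where $\sum_j\alpha_j=1$ and $\|v_j\|_\infty\le\varepsilon$. Set $A=\sum_j|\alpha_j|$ and $\mu=\sum_j|\alpha_j|\|v_j\|_\infty$. If $A\varepsilon^{1/2}\le c$, then $G(x)=x^*+\chi_v$ for a front $v$ with
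\[
\Big\|v-T\sum_j\alpha_jv_j\Big\|_\infty\le CA\varepsilon^{1/2}\mu.
\]
\end{lemma}

\begin{proof}
Let $w=K(x-x^*)$. By~\eqref{eq:pot}, $\|w\|_{C^1}\le CA\varepsilon^{1/2}$ and $\|w\|_{L^\infty}\le C\mu$. Lemma~\ref{lem:front} with $\theta=1/2$ gives $\|v\|_\infty\le C\mu$ and $|a(y)v(y)-w(y,0)|\le CA\varepsilon^{1/2}\mu$. By the fundamental theorem of calculus and~\eqref{eq:thin},
\[
|(K\chi_{v_j})(y,0)-a(y)(Tv_j)(y)|\le\|v_j\|_\infty\int_\Gamma\int_{-\varepsilon}^{\varepsilon}|\partial_{z'}(J\KK)|\,dz'\,dy'\le C\varepsilon^{1/2}\|v_j\|_\infty.
\]
Multiplying by $|\alpha_j|$ and summing completes the proof.
\end{proof}

\section{Error analysis of Anderson acceleration}\label{sec:analysis}

In this section we assume that $\lambda<1$.

\subsection{Error analysis in the $L^2$ norm}

We first show that AA in $L^2$ cannot overtake Picard iteration when the initial front is close to the slowest mode. Write $\osc h=\max h-\min h$, and let
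\[
\mathcal C=\{\varphi h:\ h\in C(\Gamma),\ 0<h\le\varepsilon,\ \osc h\le\eta\min h\}.
\]
This set is convex, and it has interior points arbitrarily close to zero.

\begin{theorem}\label{thm:L2}
Let $\lambda<1$ and $s=0$. There are $\eta,\varepsilon>0$ such that the following holds for every $x_0=x^*+\chi_{v_0}$ with $v_0\in\mathcal C$. If Algorithm~\ref{alg:cycle} is repeated with any sequence of memory parameters, then every iterate $x$ computed within $k$ evaluations of $G$ satisfies
\[
x\ge G^k(x_0)\ge x^*,\qquad\text{while}\qquad\lim_{k\to\infty}\|G^k(x_0)-x^*\|_{L^1}^{1/k}=\lambda.
\]
Moreover, $\rho(m,0)>\lambda$ for every $m\ge1$.
\end{theorem}

\begin{proof}
Fix $\eta$ with $\lambda(1+\eta)<1$. Consider a convex combination $x=x^*+\sum_j\alpha_j\chi_{v_j}$ with all $v_j\in\mathcal C$, and write $\sum_j\alpha_jv_j=\varphi h\in\mathcal C$. By Lemma~\ref{lem:sup}, the front of $G(x)$ is $\varphi h'$, where
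\[
\|h'-\lambda Qh\|_\infty\le C\varepsilon^{1/2}\min h.
\]
The kernel of the Markov operator $Q$ has a positive lower bound. Hence $\min h\le Qh\le\max h$ and $\osc Qh\le(1-c)\osc h$. For small $\varepsilon$, it follows that $\varphi h'\in\mathcal C$ and $\max h'<\min h$.

A cycle that starts in $\mathcal C$ therefore has $v_0>v_1>\cdots>v_{m+1}>0$, with all $v_j\in\mathcal C$. Its residuals are supported on disjoint layers, so $\alpha_j$ is proportional to $\|f_j\|_{L^2}^{-2}>0$. Thus $\hat x$ is a convex combination, $v^+\in\mathcal C$, and $\hat x\ge x_{m+1}$. Since $G$ preserves order, the comparison with $G^k(x_0)$ follows by induction over the cycles.

The Picard fronts $\varphi h_k$ tend to zero geometrically. Lemma~\ref{lem:sup} gives $\min h_{k+1}\ge(\lambda-o(1))\min h_k$ and $\max h_{k+1}\le(\lambda+o(1))\max h_k$, which proves the limit.

Finally, fix $m$, take $v_0=\Phi(t\varphi/\lambda)$, and let $t\downarrow0$. Then
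\begin{equation}\label{eq:ray}
v_j=t\lambda^j\varphi\,(1+o(1)),\qquad0\le j\le m+1,
\end{equation}
uniformly on $\Gamma$. If the weights converge to a limit $\alpha^\infty$, then Lemma~\ref{lem:sup} shows that
\begin{equation}\label{eq:rayout}
v^+=t\lambda^2\Big(\sum_{j=0}^m\alpha_j^\infty\lambda^j\Big)\varphi+o(t).
\end{equation}
Here $\alpha_j^\infty$ is proportional to $\lambda^{-j}$, so the sum exceeds $\lambda^m$.
\end{proof}

\subsection{Error analysis in the $\HH^{-s}$ norm for $0<s<1/2$}

For $s>0$, disjoint layers are no longer orthogonal, and the argument above does not apply. Along~\eqref{eq:ray}, the least-squares problem has a scale-invariant limit. For $0\le i,j\le m$, set
\[
I_j=(\lambda^{j+1},\lambda^j),\qquad\mu_j=|I_j|,\qquad W_{ij}=\int_{I_i}\int_{I_j}|z-z'|^{2s-1}\,dz'\,dz.
\]
Up to a constant factor, $\alpha^TW\alpha$ is the squared norm of $\sum_j\alpha_j\mathbf 1_{I_j}$ in the homogeneous space $\dot\HH^{-s}(\R)$. In particular, $W$ is positive definite. The next lemma rules out cancellation in~\eqref{eq:rayout}. Its proof is a discrete version of the classical maximum principle argument for equilibrium measures~\cite{landkof}.

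\begin{lemma}\label{lem:positive}
For $0<s<1/2$ and $0<\lambda<1$, the vector $W^{-1}\mu$ has nonnegative entries.
\end{lemma}

\begin{proof}
Set $b=2s$. For $n\ge0$, let $A_n$ be the average over $(\lambda^{n+1},\lambda^n)$ of
\[
U(z)=b(1-\lambda)^{-b}\int_\lambda^1|z-z'|^{b-1}\,dz'.
\]
We claim that $(A_n)$ is decreasing and convex. On $[0,\lambda)$, $U$ is a power series with positive coefficients. For $n\ge1$, $A_n$ is therefore a positive combination of the sequences $\lambda^{ln}$, $l\ge0$, and so it is decreasing and convex in that range.

To include $n=0$, note that $A_0=2/(1+b)$. The numbers $A_1$ and $A_2$ are the averages of $h(t)=(1+t)^b-t^b$ over $(0,\lambda)$ and $(\lambda,\lambda+\lambda^2)$. The function $h$ is decreasing and convex, with $h(0)=1$ and $-h'(t)\le b(1-b)t^{b-2}$. Hence $A_0>1>A_1$, $2A_1\le1+h(\lambda)$, and $A_2\ge h(\lambda)+h'(\lambda)\lambda^2/2$. It follows that
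\[
A_0-2A_1+A_2\ge\frac{1-b}{1+b}-\frac{b(1-b)}2>0,
\]
which proves the claim.

By scaling and the symmetry of $W$, there are $c_j>0$ such that
\[
\frac{W_{j+n,j}}{\mu_{j+n}}=c_jA_n,\qquad\frac{W_{j-n,j}}{\mu_{j-n}}=c_j\lambda^{(1-b)n}A_n,\qquad n\ge0.
\]
Thus, on each of the ranges $i\le j$ and $i\ge j$, the sequence $i\mapsto W_{ij}/\mu_i$ is convex and decreases away from $j$.

Let $\beta$ minimize $\frac12\beta^TW\beta-\mu^T\beta$ subject to $\beta\ge0$, and set $V_i=(W\beta)_i/\mu_i$. The optimality conditions say that $V_i\ge1$, with equality on the support of $\beta$. This support is therefore nonempty. Between consecutive points of the support $V$ is convex, and beyond the extreme points it decreases outward. Hence $V\le1$ everywhere, and so $W\beta=\mu$.
\end{proof}

\begin{theorem}\label{thm:sub}
Let $\lambda<1$ and $0<s<1/2$. There is $c>0$ such that $\rho(m,s)^{m+2}\ge c\lambda^{(1+2s)m}$ for every $m\ge1$. In particular, $\inf_m\rho(m,s)>0$ and $\liminf_{m\to\infty}\rho(m,s)\ge\lambda^{1+2s}$.
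\end{theorem}

\begin{proof}
We use the fronts in~\eqref{eq:ray}. The $\HH^{-s}$ inner product is given by the Bessel kernel, which is bounded by $C|\xi-\xi'|^{2s-d}$ and is asymptotic to a positive multiple of $|\xi-\xi'|^{2s-d}$ near the diagonal~\cite[Ch.~V]{stein}. In $\langle f_i,f_j\rangle_{\HH^{-s}}$, pairs $y,y'$ that are more than a fixed distance apart contribute $\mathcal O(t^2)$. For the other pairs, substitute $z=t\zeta$, $z'=t\zeta'$, and $y'=\exp_y(t\eta)$. Because $s<1/2$,
\[
\int_{\R^{d-1}}\big(|\eta|^2+|\zeta-\zeta'|^2\big)^{s-d/2}\,d\eta=c|\zeta-\zeta'|^{2s-1}.
\]
(For $d=1$ there is no tangential integral.) Dominated convergence now gives
\[
t^{-1-2s}\langle f_i,f_j\rangle_{\HH^{-s}}\to c\,W_{ij}\int_\Gamma\varphi^{1+2s}\,dy.
\]
Consequently, the weights converge to $\alpha^\infty=E\,W^{-1}\mathbf 1$, where $\mathbf 1$ is the vector of ones and $E=(\alpha^\infty)^TW\alpha^\infty$.

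Let $\beta=W^{-1}\mu\ge0$. By the Cauchy--Schwarz inequality, $W_{0j}\le W_{00}$, and so $\mu_0=(W\beta)_0\le W_{00}\mathbf 1^T\beta$. Therefore,
\[
\sum_{j=0}^m\alpha_j^\infty\lambda^j=\frac{\mu^T\alpha^\infty}{\mu_0}=\frac{E\,\mathbf 1^T\beta}{\mu_0}\ge\frac E{W_{00}}.
\]
Testing $\sum_i\alpha^\infty_i\mathbf 1_{I_i}$ against a fixed bump function rescaled to $I_j$ gives $|\alpha_j^\infty|\le CE^{1/2}\lambda^{-j(s+1/2)}$. The weights sum to one, so $E\ge c\lambda^{(1+2s)m}$. The result follows from~\eqref{eq:rayout}.
\end{proof}

\subsection{Error analysis in the $\HH^{-s}$ norm for $1/2<s<3/2$}

Fix $s<\sigma<3/2$, and set
\[
p=2s+1>2,\qquad\kappa=\sigma-s,\qquad\theta=\sigma-\tfrac12,\qquad q=\tfrac12(1+\lambda).
\]
Note that $1+\theta=p/2+\kappa$. By~\eqref{eq:layer},
\begin{equation}\label{eq:rem}
\Hn{\chi_v-v\delta_\Gamma}{s}\le C\|v\|_p^{p/2},\qquad
\Hn{\chi_v-v\delta_\Gamma}{\sigma}\le C\|v\|_\infty^\kappa\|v\|_p^{p/2}.
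\end{equation}
Let $|v|_p$ be the norm of $v/\varphi$ in $L^p(\Gamma,\varphi^2a\,dy)$. It is equivalent to $\|v\|_p$, and Jensen's inequality applied to~\eqref{eq:markov} gives $|Tv|_p\le\lambda|v|_p$.

\begin{lemma}\label{lem:picard}
If $v\in C(\Gamma)$ and $\|v\|_\infty$ is small enough, then
\[
\|\Phi(v)\|_\infty\le C\|v\|_p,\qquad\|\Phi(v)-Tv\|_2\le C\|v\|_\infty^\kappa\|v\|_p^{p/2},\qquad|\Phi(v)|_p\le q|v|_p.
\]
\end{lemma}

\begin{proof}
Let $w=K\chi_v$ and $v'=\Phi(v)$. The first bound follows from~\eqref{eq:front} and~\eqref{eq:pot}. For the second, write
\[
a(v'-Tv)=\big[av'-w(y,v')\big]+\big[w(y,v')-w(y,0)\big]+K(\chi_v-v\delta_\Gamma)(y,0).
\]
By~\eqref{eq:front}, the first term is $\mathcal O(\|v\|_p^{1+\theta})$. The second is at most $\|v'\|_\infty^\theta\|w(y,\cdot)\|_{C^\theta}$. By~\eqref{eq:fiber} and~\eqref{eq:layer} with index $2-\sigma$, its $L^2$ norm is at most $C\|v\|_p^\theta\|v\|_2\le C\|v\|_p^{1+\theta}$. The third is bounded in $L^2$ by~\eqref{eq:fiber} and the second estimate in~\eqref{eq:rem}. This proves the second bound.

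We also have $\|v'-Tv\|_\infty\le C\|v\|_p$. Interpolating between $L^2$ and $L^\infty$ gives $\|v'-Tv\|_p\le C\|v\|_p^{2-2/p}$. Since $p>2$, the third bound follows.
\end{proof}

It follows by induction that, if $\varepsilon=\|v_0\|_\infty$ is small, then all the Picard fronts $v_j=\Phi^j(v_0)$ exist and satisfy
\begin{equation}\label{eq:orbit}
|v_{j+1}|_p\le q|v_j|_p,\qquad\|v_{j+1}\|_\infty\le C\|v_j\|_p\le C\varepsilon.
\end{equation}
To control the weights, we need test functions that fit between two fronts.

\begin{lemma}\label{lem:test}
Let $v\le v'$ be distinct fronts, and let $V=\{v(y)<z<v'(y)\}$. There is a function $\psi\ge0$ that vanishes outside $V$ and satisfies
\[
\int\psi=1,\qquad\|\psi\|_{\HH^s}\le C\|v'-v\|_p^{-p/2}.
\]
\end{lemma}

\begin{proof}
Let $D$ be the distance to $\R^d\setminus V$, and set $I=\int_VD^{2s}$. Since both fronts are $L$-Lipschitz, $D\ge c(v'(y)-v(y))$ on the middle third of the normal segment of $V$ over $y$. Hence $I\ge c\|v'-v\|_p^p$.

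The regularized distance of~\cite[Ch.~VI, Thm.~2]{stein} is a function $\tilde D\in C^\infty(V)$ with $cD\le\tilde D\le CD$ and $|\nabla^l\tilde D|\le C_lD^{1-l}$, where the constants do not depend on $V$. Let $\psi_0=\tilde D^{2s}$, extended by zero. Write $s=l+\tau$ with $l\in\{0,1\}$ and $0\le\tau<1$, and set $h=\nabla^l\psi_0$. Then $|h|\le CD^{2s-l}$ and $|\nabla h|\le CD^{2s-l-1}$ in $V$. It follows that $\|\psi_0\|_{L^2}^2+\|h\|_{L^2}^2\le CI$. If $\xi\in V$ and $D(\xi')\le D(\xi)$, then also
\[
|h(\xi)-h(\xi')|\le CD(\xi)^{2s-l}\min\{1,|\xi-\xi'|/D(\xi)\}.
\]
For $\tau>0$, symmetry in $\xi$ and $\xi'$ now gives
\[
\iint\frac{|h(\xi)-h(\xi')|^2}{|\xi-\xi'|^{d+2\tau}}\,d\xi'\,d\xi\le C\int_VD^{4s-2l-2\tau}=CI.
\]
Thus $\|\psi_0\|_{\HH^s}\le CI^{1/2}$, while $\int\psi_0\ge cI$. We take $\psi=\psi_0/\int\psi_0$.
\end{proof}

The following lemma replaces the usual assumption of bounded weights. It does not require the iterates to be nested.

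\begin{lemma}\label{lem:weights}
Let $v_0$ be a front with $\|v_0\|_\infty$ small enough. For every $m$ and every $\alpha\in\R^{m+1}$,
\[
|\alpha_j|\,\|v_j\|_p^{p/2}\le C\,2^j\Big\|\sum_{i=0}^m\alpha_if_i\Big\|_{\HH^{-s}},\qquad0\le j\le m.
\]
\end{lemma}

\begin{proof}
Let $F$ denote the norm on the right. Fix $j$ with $v_j\ne0$. Suppose first that $|\max(v_j,0)|_p\ge|v_j|_p/2$, and consider the two fronts
\[
M=\max(0,v_j,\dots,v_{m+1}),\qquad M'=\max(0,v_{j+1},\dots,v_{m+1}).
\]
Since $\Phi$ preserves order and fixes zero, we have $0\le M'\le\Phi(M)$. Lemma~\ref{lem:picard} gives $|M'|_p\le q|M|_p$, and so
\[
|M-M'|_p\ge(1-q)|M|_p\ge\tfrac12(1-q)|v_j|_p.
\]
On the set $\{M'<z<M\}$ we have $x_j=1$ and $x_{j+1}=\cdots=x_{m+1}=0$. Hence $f_j=-1$ there, and $f_i=0$ for $i>j$. We test $\sum_i\alpha_if_i$ against the function that Lemma~\ref{lem:test} provides for this set. Since $|f_i|\le1$, we obtain
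\[
|\alpha_j|\le\sum_{i<j}|\alpha_i|+CF|v_j|_p^{-p/2}.
\]
If instead $|\min(v_j,0)|_p\ge|v_j|_p/2$, the same inequality follows with minima in place of maxima.

Set $A_j=|\alpha_j||v_j|_p^{p/2}$. Since $|v_j|_p$ is nonincreasing in $j$, we have $A_j\le\sum_{i<j}A_i+CF$. This also holds when $v_j=0$. By induction, $A_j\le2^jCF$.
\end{proof}

We can now show that a cycle is as good as the best polynomial method for $T$, up to a constant and a higher-order term. For a polynomial $P$, let $|P|_1$ be the sum of the absolute values of its coefficients.

\begin{theorem}\label{thm:super}
Let $\lambda<1$ and $1/2<s<3/2$. There is a constant $C$ with the following property. For every $m\ge1$ and every front $v_0$ with $\|v_0\|_2\le C^{-m}$, Algorithm~\ref{alg:cycle} returns a front $v^+$, and
\begin{equation}\label{eq:main}
\|v^+\|_2\le C\|P(T)v_0\|_2+C|P|_1\|v_0\|_\infty^{s-1/2}\|v_0\|_2
\end{equation}
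for every real polynomial $P$ of degree at most $m$ with $P(1)=1$.
\end{theorem}

\begin{proof}
Set $\varepsilon=\|v_0\|_\infty$ and $F=\Hn{\bar f}{s}$. By~\eqref{eq:interp}, a large enough constant in the hypothesis makes $2^m\varepsilon^\kappa$ as small as we wish, uniformly in $m$.

\emph{Step 1: the cycle returns a front.} By minimality and~\eqref{eq:layer}, $F\le\Hn{f_j}{s}\le C\|v_j\|_p$ for each $j$. Lemma~\ref{lem:weights} therefore gives $|\alpha_j|\le C2^j\|v_j\|_p^{1-p/2}$ whenever $v_j\ne0$. Let $\hat w=K(\hat x-x^*)$. By~\eqref{eq:pot} and~\eqref{eq:orbit},
\[
\|\hat w\|_{C^1}\le C\sum_j|\alpha_j|\|v_j\|_p^\theta\le C\sum_j2^j\|v_j\|_p^\kappa\le C2^m\varepsilon^\kappa\le\eta_0.
\]
Lemma~\ref{lem:front} shows that $v^+$ is a front. By~\eqref{eq:front} and~\eqref{eq:fiber},
\begin{equation}\label{eq:step1}
\|v^+\|_2\le C\Hn{\hat x-x^*}{\sigma}.
\end{equation}

\emph{Step 2: the minimized residual bounds the error.} Lemma~\ref{lem:weights} gives
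\[
\varepsilon^\kappa\sum_j|\alpha_j|\|v_j\|_p^{p/2}\le C2^m\varepsilon^\kappa F\le CF.
\]
Set $\bar v=\sum_j\alpha_jv_j$ and $\hat v=\sum_j\alpha_jv_{j+1}$. Summing the remainders in Lemma~\ref{lem:picard} and in the second part of~\eqref{eq:rem}, and using~\eqref{eq:orbit}, we find that
\begin{equation}\label{eq:step2}
\|\hat v-T\bar v\|_2+\Hn{\bar f-(\hat v-\bar v)\delta_\Gamma}{\sigma}+\Hn{\hat x-x^*-\hat v\delta_\Gamma}{\sigma}\le CF.
\end{equation}
Since $\Hn{\bar f}{\sigma}\le F$, the second term and Lemma~\ref{lem:layer} give $\|T(\hat v-\bar v)\|_2\le CF$. Together with the first term, this gives $\|(I-T)\hat v\|_2\le CF$, and so $\|\hat v\|_2\le CF$. The third term, \eqref{eq:layer}, and~\eqref{eq:step1} now show that $\|v^+\|_2\le CF$.

\emph{Step 3: the minimized residual is small.} By Lemma~\ref{lem:picard} and~\eqref{eq:orbit},
\[
\|v_j-T^jv_0\|_2\le C\sum_{i<j}\|v_i\|_p^{p/2}\le C\|v_0\|_p^{p/2}.
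\]
With~\eqref{eq:layer} and~\eqref{eq:rem}, this yields
\[
\Hn{f_j-\big((T-I)T^jv_0\big)\delta_\Gamma}{s}\le C\|v_0\|_p^{p/2}.
\]
The coefficients of $P$ are admissible weights, so $F\le C\|P(T)v_0\|_2+C|P|_1\|v_0\|_p^{p/2}$. Finally, $\|v_0\|_p^{p/2}\le\varepsilon^{s-1/2}\|v_0\|_2$.
\end{proof}

We now place the roots of $P$ at the leading eigenvalues, as is usual in the analysis of Krylov methods for compact operators~\cite{winther}.

\begin{corollary}\label{cor:rate}
Let $d\in\{2,3\}$, $\lambda<1$, and $1/2<s<3/2$.
\begin{enumerate}
\item[(i)] We have $\rho(m,s)\le Cm^{-1/(d-1)}$ for every $m\ge1$. For each sufficiently large $m$, alternating AA converges to $x^*$ from all sufficiently small fronts.
\item[(ii)] There is a fixed sequence of memory parameters for which alternating AA, started from any sufficiently small front, reaches $\|x-x^*\|_{L^1}\le\delta$ in
\[
\mathcal O\!\left(\frac{\log(1/\delta)}{\log\log(1/\delta)}\right)
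\]
evaluations of $G$ as $\delta\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $P(\tau)=\prod_{j=1}^m(\tau-\lambda_j)/(1-\lambda_j)$. Then $|P|_1\le C^m$, and $|P|\le\prod_{j=1}^m\lambda_j/(1-\lambda_j)$ on the spectrum of $T$. Set $b=(2s-1)/8<1/4$. By~\eqref{eq:main}, \eqref{eq:weyl}, and~\eqref{eq:interp},
\begin{equation}\label{eq:factorial}
\|v^+\|_2\le C^m\big((m!)^{-1/(d-1)}+\|v_0\|_2^{2b}\big)\|v_0\|_2.
\end{equation}
Since $(m!)^{1/(m+2)}\ge cm$ and $v^+$ is again a front, this proves (i).

For (ii), let $\ell_n=(1+b)^n\ell_0$, and use the memory $m_n=\lceil\ell_n/\log\ell_n\rceil$ in cycle $n$. As $\ell_n\to\infty$, we have $C^{m_n}=e^{o(\ell_n)}$ and $m_n!=e^{(1+o(1))\ell_n}$. Suppose that $\ell_0$ is large and that cycle $n$ starts with $\|v_0\|_2\le e^{-\ell_n}$. Then Theorem~\ref{thm:super} applies, and~\eqref{eq:factorial} gives $\|v^+\|_2\le e^{-\ell_{n+1}}$. The first $n$ cycles cost $\mathcal O(\ell_n/\log\ell_n)$ evaluations in total.
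\end{proof}

By Theorem~\ref{thm:L2}, the same algorithm in $L^2$, started in $\mathcal C$, needs at least $(1-o(1))\log(1/\delta)/\log(1/\lambda)$ evaluations. Changing only the norm thus turns linear convergence into superlinear convergence.

The proof of Theorem~\ref{thm:super} uses the minimality of $\bar f$ only up to a constant factor. It therefore applies to every norm that is equivalent to the $\HH^{-s}$ norm on functions supported in $\NN$. For $s=1$, this includes the Neumann realization of $\HH^{-1}(\Omega)$ used in~\cite{yta}. It also includes $\|\nabla Kf\|_{L^2}$, which amounts to applying alternating AA in $H^1_0$ to the potentials $w=Kx$.

\section{A single front in one dimension}\label{sec:oneD}

We now let $d=1$ and $\Gamma=\{0\}$, with $x^*=\mathbf 1_{\{\xi<0\}}$. A front is a real number $t$, and $T$ is multiplication by $\lambda=\KK(0,0)/a>0$. Picard iteration is attracted to $x^*$ if $\lambda<1$ and repelled from it if $\lambda>1$. In this section, constants may depend on $m$.

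\subsection{The order of convergence for contractive and noncontractive operators}

For $\lambda<1$ and $0\le s<1/2$, the proofs of Theorems~\ref{thm:L2} and~\ref{thm:sub} show that $t^+/t_0$ has a nonzero limit as $t_0\downarrow0$. Above the threshold, the cycle has order greater than one.

\begin{theorem}\label{thm:order}
Consider a single front with $\lambda\ne1$. Let $s>1/2$ with $s+1/2\notin\mathbb Z$, let $N=\lfloor s+1/2\rfloor$, and let $m\ge N$. For small $|t_0|$, Algorithm~\ref{alg:cycle} returns a front $t^+$ with
\[
|t^+|\le C|t_0|^r,\qquad r=\min\{2s+1-N,\ N+1\}>1.
\]
In particular, $r=s+1$ when $s$ is an integer. If $m=1$ and $1/2<s<1$, then the order $r=2s$ is exact, that is, $|t^+|\ge c|t_0|^{2s}$.
\end{theorem}

\begin{proof}
We take $t_0=\varepsilon>0$; negative fronts are treated in the same way. The function $u^*$ is smooth up to zero from the right. Also, $(K\chi_t)(t')$ is a polynomial in $(t,t')$ on each of the sectors $0\le t'\le t$ and $0\le t\le t'$. Since $\Phi(t)=\lambda t+o(t)$ and $\lambda\ne1$, the graph of $\Phi$ lies in one sector. By the implicit function theorem, $\Phi$ agrees with a smooth function for small $t\ge0$. Sternberg's linearization theorem~\cite{sternberg} then provides a smooth $\zeta$ with
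\[
\zeta(0)=0,\qquad\zeta'(0)=1,\qquad\zeta\circ\Phi=\lambda\zeta.
\]

For $n\ge1$, define the moments $\mu_n(f)=\int f\xi^{n-1}\,d\xi$ and $M_n(f)=\int f(\zeta^n)'\,d\xi$. Suppose that $|f|\le C$ and that $f$ is supported in $[0,C\varepsilon]$. Then both moments are $\mathcal O(\varepsilon^n)$. By Taylor's theorem, for each $l$, the vectors $(\mu_n)_{n\le l}$ and $(M_n)_{n\le l}$ are related by a fixed invertible matrix, up to an error $\mathcal O(\varepsilon^{l+1})$. Also, $M_n=n\mu_n+\mathcal O(\varepsilon^{n+1})$. For a polynomial $P(\tau)=\sum_jp_j\tau^j$, write $f_P=\sum_jp_jf_j$. Since $M_n(\chi_{t_j})=\lambda^{nj}\zeta(\varepsilon)^n$, we have
\begin{equation}\label{eq:moments}
M_n(f_P)=(\lambda^n-1)P(\lambda^n)\zeta(\varepsilon)^n,\qquad M_n(\hat x-x^*)=\frac{\lambda^n}{\lambda^n-1}M_n(\bar f).
\end{equation}

The $\HH^{-s}$ inner product has the kernel $k(\xi-\xi')$, where
\[
k(\xi)=\frac1{2\pi}\int_\R\frac{\cos(\omega\xi)}{(1+\omega^2)^s}\,d\omega.
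\]
The Taylor remainder of $\cos u$ after degree $2N-2$ is at most $C\min\{|u|^{2N},|u|^{2N-2}\}$, and $2N-2<2s-1<2N$. Hence $k$ equals its Taylor polynomial of degree $2N-2$ up to $\mathcal O(|\xi|^{2s-1})$. For $f$ and $h$ as above, this gives
\begin{equation}\label{eq:gram}
\langle f,h\rangle_{\HH^{-s}}=\sum_{n+l\le2N}B_{nl}\mu_n(f)\mu_l(h)+\mathcal O(\varepsilon^{2s+1}).
\end{equation}
The block $B=(B_{nl})_{n,l\le N}$ is the $\HH^{-s}$ Gram matrix of nonzero multiples of $\delta_0,\delta_0',\dots,\delta_0^{(N-1)}$. It is therefore invertible.

Take $P(\tau)=\prod_{n\le N}(\tau-\lambda^n)/(1-\lambda^n)$. By~\eqref{eq:moments}, every moment $\mu_n(f_P)$ is $\mathcal O(\varepsilon^{N+1})$. Minimality and~\eqref{eq:gram} then give $\Hn{\bar f}{s}\le C\varepsilon^{s+1/2}$. Up to sign, the $f_j$ are indicator functions of disjoint intervals with lengths comparable to $\varepsilon$. A rescaled bump function of unit mass in one of these intervals has $\HH^s$ norm at most $C\varepsilon^{-s-1/2}$. Testing $\bar f$ against it shows that $|\alpha_j|\le C$.

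For $1\le n\le N$, let $h_n=f_{P_n}$ with $P_n(\tau)=\prod_{l=0}^{n-1}(\tau-\lambda^l)$. Since $P_n(1)=0$, the normal equations give $\langle\bar f,h_n\rangle_{\HH^{-s}}=0$. By~\eqref{eq:moments}, all moments $\mu_l(h_n)$ are $\mathcal O(\varepsilon^n)$, and $|\mu_n(h_n)|\ge c\varepsilon^n$. Those with $l>n$ are $\mathcal O(\varepsilon^{n+1})$. The matrix with columns $b_n=\varepsilon^{-n}(\mu_l(h_n))_{l\le N}$ thus has a bounded inverse. Set $\bar\mu=(\mu_l(\bar f))_{l\le N}$. Dividing~\eqref{eq:gram} by $\varepsilon^n$, we obtain
\[
|\bar\mu^TBb_n|\le C\big(\varepsilon|\bar\mu|+\varepsilon^{N+1}+\varepsilon^{2s+1-n}\big),\qquad1\le n\le N.
\]
Hence $|\bar\mu|\le C\varepsilon^r$. By~\eqref{eq:moments} and $r\le N+1$, each moment $\mu_n(\hat x-x^*)$ is $\mathcal O(\varepsilon^r)$.

Since $\KK(0,\cdot)$ is affine to the right of zero, the function $\hat w=K(\hat x-x^*)$ satisfies $|\hat w(0)|\le C\varepsilon^r$. Also, $\|\hat w\|_{C^1}\le C\varepsilon$. Lemma~\ref{lem:front} gives $|t^+|\le C|\hat w(0)|+C\varepsilon|t^+|$, which proves the upper bound.

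Finally, let $m=1$ and $1/2<s<1$. Then $k(\xi)=k(0)-c|\xi|^{2s-1}(1+o(1))$. By~\eqref{eq:moments} and the bound on $\bar\mu$, the weights tend to $(-\lambda,1)/(1-\lambda)$. Evaluating the double integral in $\langle\bar f,h_1\rangle_{\HH^{-s}}=0$ shows that $\varepsilon^{-2s}\mu_1(\bar f)$ tends to a nonzero multiple of
\[
1+\lambda-(1+3\lambda)\Big(\frac1{1+\lambda}\Big)^{2s+1}-(3+\lambda)\Big(\frac\lambda{1+\lambda}\Big)^{2s+1}.
\]
This expression vanishes at $s=1/2$ and is strictly increasing in $s$. By~\eqref{eq:moments}, $\hat w(0)$ is a nonzero multiple of $\mu_1(\bar f)$ up to $\mathcal O(\varepsilon^2)$. Since $2s<2$, \eqref{eq:front} gives $|t^+|\ge c\varepsilon^{2s}$.
\end{proof}

For example, with $m=2$ the cycle converges at least quadratically in $\HH^{-1}$ and at least cubically in $\HH^{-2}$. This remains true when Picard iteration is repelled from the solution.

\subsection{Anderson acceleration with a sliding window}

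The difference between the norms persists when an AA step is taken at every iteration. For $m=1$, this method sets $x_1=G(x_0)$ and
\begin{equation}\label{eq:window}
x_{k+1}=(1-\gamma_k)G(x_k)+\gamma_kG(x_{k-1}),\qquad
\gamma_k=\frac{\langle f_k,f_k-f_{k-1}\rangle_{\HH^{-s}}}{\Hn{f_k-f_{k-1}}{s}^2}.
\end{equation}
If a residual vanishes, the sequence is constant from then on.

\begin{theorem}\label{thm:window}
Consider a single front with $\lambda<1$, and start~\eqref{eq:window} from $x_0=x^*+\chi_t$ with $|t|$ small enough.
\begin{enumerate}
\item[(i)] If $1/2<s<3/2$, then $\|x_k-x^*\|_{L^1}^{1/k}\to0$.
\item[(ii)] If $s=0$, $\lambda\ge1/2$, and $t>0$, then $x_k\ge G^k(x_0)\ge x^*$ for all $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Set $q=(1+\lambda)/2$. Let $S_\varepsilon$ be the set of $x$ such that $x-x^*$ is supported in $[-\varepsilon,\varepsilon]$ and bounded by $(1+q)/(1-q)$. Below, $o(1)$ refers to $\varepsilon\to0$ and is uniform over $S_\varepsilon$. For $x,x'\in S_\varepsilon$, the fronts $v,v'$ of $G(x),G(x')$ are $\mathcal O(\varepsilon)$. The mean value theorem applied to $Kx+g$ gives
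\begin{equation}\label{eq:diff}
(a+o(1))(v-v')=\big(K(x-x')\big)(v').
\end{equation}

(i) Write $\|\cdot\|$ for the $\HH^{-s}$ norm, and let $\Pi$ be the orthogonal projection onto the span of $\delta_0$. We claim that
\begin{equation}\label{eq:strict}
\|G(x)-G(x')-\lambda\Pi(x-x')\|\le o(1)\|x-x'\|,\qquad x,x'\in S_\varepsilon.
\end{equation}
Let $h=x-x'$. By~\eqref{eq:fiber}, $(Kh)(v')=(Kh)(0)+o(1)\|h\|$. The function $\KK(0,\cdot)-\KK(0,0)k/k(0)$ lies in $\HH^s$ and vanishes at zero. Since $s<3/2$, the only elements of $\HH^{-s}$ supported at zero are multiples of $\delta_0$. By the Hahn--Banach theorem, this function is an $\HH^s$ limit of functions that vanish near zero. Hence
\[
(Kh)(0)=\KK(0,0)\frac{\langle h,\delta_0\rangle_{\HH^{-s}}}{\|\delta_0\|^2}+o(1)\|h\|.
\]
Also, $\chi_v-\chi_{v'}=(v-v')(\delta_0+o(1))$, because $\xi\mapsto\delta_\xi$ is continuous in $\HH^{-s}$. With~\eqref{eq:diff}, this proves~\eqref{eq:strict}.

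Suppose that $x_{k-1},x_k,x_{k+1}\in S_\varepsilon$. Set $\Delta x=x_k-x_{k-1}$, $\Delta f=f_k-f_{k-1}$, and $\bar f_k=f_k-\gamma_k\Delta f$. By~\eqref{eq:strict}, $\|\gamma_k\Delta x\|\le C\|\gamma_k\Delta f\|\le C\|f_k\|$. We also have $x_{k+1}-x_k=\bar f_k-\gamma_k\Delta x$ and
\[
f_{k+1}=G(x_{k+1})-G(x_k)+\gamma_k\big(G(x_k)-G(x_{k-1})\big).
\]
Applying~\eqref{eq:strict} to both differences gives
\begin{equation}\label{eq:next}
\|f_{k+1}-\lambda\Pi\bar f_k\|\le o(1)\|f_k\|.
\end{equation}
In particular, $\|f_{k+1}\|\le q\|f_k\|$ for small $\varepsilon$. The same bound holds for $k=0$ by~\eqref{eq:strict}.

Conversely, suppose that $x_0,\dots,x_k\in S_\varepsilon$ and that their residuals contract by the factor $q$. Then $|\gamma_k|\le q/(1-q)$. By~\eqref{eq:diff} and~\eqref{eq:strict} with $x'=x^*$, the front of $G(x_j)$ is at most $C\|f_j\|\le Cq^j|t|$ in size for $j\le k$. Thus $x_{k+1}\in S_\varepsilon$ if $|t|$ is small. By induction, these bounds hold for all $k$. The supports of $x_k-x^*$ shrink to zero, so the factor $o(1)$ in~\eqref{eq:next} can be replaced by a sequence $\eta_k\downarrow0$.

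It remains to show that $\|f_{k+3}\|=o(\|f_k\|)$ as $k\to\infty$. This is clear for those $k$ with $\|f_{k+1}\|\le\eta_k^{1/2}\|f_k\|$. For the other large $k$, \eqref{eq:next} places both $f_{k+1}$ and $f_{k+2}$ within $\eta_k^{1/2}\|f_{k+1}\|$ of the span of $\delta_0$. Since $\|f_{k+2}\|\le q\|f_{k+1}\|$, an affine combination with bounded weights cancels their components along $\delta_0$. Hence $\|\bar f_{k+2}\|\le C\eta_k^{1/2}\|f_{k+1}\|$, and~\eqref{eq:next} proves the assertion. Finally, $\|x_{k+1}-x^*\|_{L^1}\le C\|f_{k-1}\|$.

(ii) Set $e_0=x_0-G(x_0)$, $e_k=G(x_{k-1})-G(x_k)$, and $\ell_k=\int e_k$, with $\gamma_{-1}=\gamma_0=0$ and $e_{-1}=0$. Let $b=\lambda-\delta$ for a small $\delta>0$. We prove by induction that $0\le\gamma_k\le b$ and that the fronts of $G(x_k)$ are positive and strictly decreasing. The $e_k$ are then indicator functions of disjoint intervals.

The case $k=0$ holds because $0<\Phi(t)<t$. For $k\ge1$, write $\gamma=\gamma_{k-1}$ and $\gamma'=\gamma_{k-2}$. Then $x_k\ge G(x_{k-1})$, so the front of $G(x_k)$ is positive, and
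\[
-f_k=e_k+\gamma e_{k-1},\qquad x_{k-1}-x_k=(1-\gamma)e_{k-1}+\gamma'e_{k-2}\ge0.
\]
Set $A=(1-\gamma)\ell_{k-1}>0$ and $B=\gamma'\ell_{k-2}\ge0$. By~\eqref{eq:diff}, $\ell_k=\nu(A+B)>0$ with $|\nu-\lambda|\le\delta$, provided that $t$ is small. Computing the $L^2$ inner products gives
\[
\gamma_k=\frac{(\nu-\gamma)A+\nu B}{(\nu+1-\gamma)A+(\nu+\gamma')B}.
\]
This is nonnegative because $\gamma\le b\le\nu$. The inequality $\gamma_k\le b$ is equivalent to
\[
B\big[\nu(1-b)-b\gamma'\big]\le A\big[b-(\nu-\gamma)(1-b)\big].
\]
The bracket on the right is positive for small $\delta$, and the previous step gives $A\ge b(1-\gamma)(1-\gamma')\ell_{k-2}$. It is therefore enough that
\[
\frac{\gamma'[\nu(1-b)-b\gamma']}{b(1-\gamma')}<(1-\gamma)\big[b-(\nu-\gamma)(1-b)\big],\qquad0\le\gamma,\gamma'\le\lambda.
\]
When $b=\nu=\lambda$, the left side is $\gamma'(1-\lambda-\gamma')/(1-\gamma')\le(1-\lambda)^2/(4\lambda)$. The right side is concave in $\gamma$, so it is at least $\min\{\lambda^2,\lambda(1-\lambda)\}=\lambda(1-\lambda)$. The inequality is strict because $1-\lambda<4\lambda^2$. By compactness, it persists for small $\delta$. This completes the induction.

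Thus $x_{k+1}=G(x_k)+\gamma_ke_k\ge G(x_k)$, and the result follows because $G$ preserves order.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Near a nondegenerate solution of~\eqref{eq:G} with $\lambda<1$, the norm in the least-squares problem decides how much alternating AA can gain from its memory. In the worst case it gains nothing in $L^2$ and a bounded amount in $\HH^{-s}$ for $0<s<1/2$. For $1/2<s<3/2$, its contraction factor tends to zero as the memory grows, and the weights need no safeguard. The threshold is the index above which a displacement of the free boundary becomes differentiable. This suggests a rule for choosing the norm that complements the spectral-bias heuristic of~\cite{yta}.

Several cases are not covered. We have not treated $s=1/2$. For $d\ge2$, we have not treated $s\ge3/2$ or solutions with $\lambda\ge1$. For the sliding window, our results are limited to $m=1$ and a single front. Finally, all the statements concern the iteration on functions, and we have not analyzed the effect of a spatial discretization.

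\end{document}
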